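\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The limits of compression in online Sinkhorn with norm costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online solvers for entropic optimal transport store the dual potentials as
sums of kernels, and their memory grows with the number of terms. The
compressed online Sinkhorn algorithm of Wang, Poon and Shardlow reduces such a
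sum to $m$ terms. Its analysis assumes that this causes an error
$O(m^{-\zeta})$, which they verify for the quadratic cost, leaving open costs
such as $\norm{x-y}_1$. We determine the best possible $\zeta$, by upper and
lower bounds that match up to logarithms, for every $\ell_p$ norm and every
polyhedral norm on $\RR^d$. For $1<p<\infty$ it is $1+1/d$. For a polyhedral
norm it is $1+1/r$, where $r$ is the least integer such that the norm is a
linear combination of maxima of $r+1$ linear forms, and $r$ is always odd. Thus
the $\ell_1$ cost has exponent $2$ in every dimension, while the $\ell_\infty$
cost has exponent $1+1/d$ for odd $d$ and $1+1/(d-1)$ for even $d$. We deduce
the optimal memory exponent for computing the potentials, show that matching
Fourier moments cannot guarantee these rates, and give a norm for which no
compression method reaches the exponent required by the known complexity gain.
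\end{abstract}

\section{Introduction}

Entropic optimal transport is a standard way of comparing probability
distributions, largely because the Sinkhorn algorithm solves it quickly for
discrete measures \cite{cuturi}. When the distributions are available only as
streams of samples, the dual potentials are functions and must be given a
finite representation. The online Sinkhorn algorithm \cite{mensch} represents
each of them by a positive measure with one atom for every sample seen so far.

To stop this growth, Wang, Poon and Shardlow \cite{wps} replace the measure by
one with $m$ atoms after each iteration. In their analysis the compression
method enters through an exponent $\zeta$: the potential is assumed to change
by $O(m^{-\zeta})$ \cite[Assumption 4]{wps}. For the quadratic cost they obtain
every $\zeta<1$ by matching Fourier moments. The kernel is then Gaussian, and
much faster rates are known for closely related problems \cite{kokot,ma}. For
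costs such as $\norm{x-y}_1$ the kernel is not smooth. The authors of
\cite{wps} report that Fourier compression works less well there, and they
leave such costs for future work. This paper determines how much compression
is possible for them.

\paragraph{Contributions}
We consider costs $C(x,y)=h(x-y)$, where $h$ is a norm on $\RR^d$.
\begin{itemize}
\item We find the optimal exponent for all $\ell_p$ norms and all polyhedral
norms (Theorem~\ref{thm:main}). For polyhedral norms it is governed by a
combinatorial invariant of the norm, and its possible values are exactly
$2,\frac43,\frac65,\dots$ (Theorem~\ref{thm:odd}).
\item We show that the same invariant gives the number of atoms, or of bits,
needed to store the optimal potential, and that a streaming scheme attains this
number of atoms up to logarithms (Theorem~\ref{thm:memory}).
\item We identify two further limits of the approach of \cite{wps}. Moments
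fixed in advance, such as Fourier moments, lose at least $\frac12$ in the
guaranteed exponent (Proposition~\ref{prop:fixed}). For the norm whose unit
ball is a cylinder, in dimension $d\ge7$, no method has an exponent large enough
for their complexity bound to give a gain (Theorem~\ref{thm:cyl}).
\end{itemize}

\section{Compression of Sinkhorn potentials}

\subsection{The compression problem}

Let $\Xx=[0,1]^d$, fix the regularisation $\epsilon>0$, and put
$K=e^{-h/\epsilon}$. The norms $\norm{f}_\infty$ and
$\norm{f}_{var}=\max f-\min f$ are taken over $\Xx$, and $|x|$ is the Euclidean
norm. Constants, including those hidden by $\lesssim$ and $O(\cdot)$, may depend
on $d$, $h$ and $\epsilon$.

A nonzero finite positive measure $\mu$ on $\Xx$ defines
\[
u_\mu(x)=K*\mu(x)=\int e^{-C(x,y)/\epsilon}\dd\mu(y),
\qquad f_\mu=-\epsilon\log u_\mu .
\]
The soft $C$-transform with respect to a probability measure $\beta$ is
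$T_\beta g=f_{e^{g/\epsilon}\beta}$. It contracts $\norm{\cdot}_{var}$ by a factor
$\kappa<1$ that depends only on $C$ and $\epsilon$
\cite[Proposition 19]{vialard}. The optimal potentials for marginals
$\alpha,\beta$ are the solution of $f^*=T_\beta g^*$, $g^*=T_\alpha f^*$, which
is unique up to constants. These potentials, and all iterates of online
Sinkhorn, have the form $f_\mu$.

The smallest error that a compression method can guarantee, and the
corresponding exponent, are
\[
\Ee_m(h)=\sup_\mu\,\inf_{\hat\mu}\,\norm{f_\mu-f_{\hat\mu}}_{var},
\qquad
\zeta^*(h)=\sup\{\zeta:\Ee_m(h)=O(m^{-\zeta})\}.
\]
Here $\hat\mu$ ranges over positive measures with at most $m$ atoms, placed
anywhere in $\Xx$. Rescaling $\hat\mu$ adds a constant to $f_{\hat\mu}$, so
using $\norm{\cdot}_\infty$ instead would only halve $\Ee_m$. Hence Assumption~4
of \cite{wps} can be guaranteed for all inputs when $\zeta<\zeta^*$, and cannot
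when $\zeta>\zeta^*$.

\subsection{Optimal rates for norm costs}

A norm is \emph{polyhedral} if it is the maximum of finitely many linear forms.
We use the following invariant, with the terminology of \cite{kmps}.

\begin{defn}
Let $\Ll_k$ be the real vector space spanned by the maxima of at most $k+1$
linear forms. The \emph{height} of a polyhedral norm $h$ is the least $r$ with
$h\in\Ll_r$.
\end{defn}

The height lies between $1$ and $d$ \cite{wangsun}, and there is an algorithm
that computes it \cite{kps}.

\begin{thm}\label{thm:main}
Let $h$ be a polyhedral norm of height $r$, or let $h=\norm{\cdot}_p$ with
$1<p<\infty$ and put $r=d$. There is a constant $B$ such that, for all $m\ge2$,
\[
m^{-1-1/r}\;\lesssim\;\Ee_m(h)\;\lesssim\;m^{-1-1/r}(\log m)^B .
\]
The upper bound is attained, also in $\norm{\cdot}_\infty$, by a measure that has
the same mass as $\mu$ and has its atoms in the support of $\mu$.
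\end{thm}

\begin{thm}\label{thm:odd}
The heights of the polyhedral norms on $\RR^d$ are exactly the odd integers
between $1$ and $d$. The $\ell_1$ norm has height $1$. The height of the
$\ell_\infty$ norm is the largest odd integer not exceeding $d$.
\end{thm}

The resulting values of $\zeta^*$ in low dimensions are as follows.
\begin{center}
\begin{tabular}{l|ccccccc}
$d$ & 1&2&3&4&5&6&7\\ \hline
$\ell_1$ & $2$&$2$&$2$&$2$&$2$&$2$&$2$\\
$\ell_p$, $1<p<\infty$ & $2$&$3/2$&$4/3$&$5/4$&$6/5$&$7/6$&$8/7$\\
$\ell_\infty$ & $2$&$2$&$4/3$&$4/3$&$6/5$&$6/5$&$8/7$
\end{tabular}
\end{center}
In even dimensions every polyhedral norm has a strictly larger exponent than
the Euclidean norm. No polyhedral norm, in any dimension, has an exponent
strictly between $4/3$ and $2$.

The logarithm in Theorem~\ref{thm:main} cannot be removed in general.

\begin{prop}\label{prop:l1}
For all $m\ge2$,
$\;m^{-2}(\log m)^{d-1}\lesssim\Ee_m(\norm{\cdot}_1)\lesssim m^{-2}(\log m)^{3d}$.
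\end{prop}

\paragraph{Comparison with previous rates}
Compressing $u_\mu$ is a weighted coreset problem for a kernel density
estimate. Discrepancy methods give the exponent $1$ for positive definite
kernels \cite{phillips,bozzai}, which covers $\ell_p$ costs with $p\le2$. Fourier
moments and Carath\'eodory's theorem are used for such coresets in
\cite{turner}. The closest sharp result that we know concerns the function
$x\mapsto\int|x-y|\dd\mu(y)$, whose coresets of accuracy $\delta$ have size
$\delta^{-d/(d+1)}$ up to logarithms \cite{afshani}; see \cite{huang} for $d=1$.
The case $p=2$ of Theorem~\ref{thm:main} is the analogue of that result for the
exponential kernel. For Lebesgue measure and tensor product kernels like that of
the $\ell_1$ cost, the rate $m^{-2}$ up to logarithms is classical in cubature
\cite{dtu,temlyakov}, and the lower bound in Proposition~\ref{prop:l1} adapts the
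method of Roth \cite{roth} as it is used there. Online Sinkhorn, however,
produces arbitrary measures and needs positive weights. To our knowledge, the
optimal exponents in that setting are new for $d\ge2$ and non-Euclidean norms,
as is their connection with the height.

\paragraph{Sketch of proof}
Suppose that a piece of the kernel has the form
$\sum_{\lambda\le N}a_\lambda(x)b_\lambda(y)$, with $\sum|a_\lambda|\le w$ and
$\sum|b_\lambda|\le1$. We match the moments of those $b_\lambda$ that are heavy
for $\mu$, and only the total masses of groups of light ones. Since $\hat\mu$ is
positive, $O(n)$ constraints give an error $O(w/n)$, and the error is zero when
$n\ge N$. A conical singularity in $r$ variables splits into such pieces with
$w\approx N^{-1/r}$, and this relation survives multiplication. If $h$ has
height $r$, then $K$ is a product of kernels in $r$ variables, which gives the
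upper bound.

For the lower bound we construct a test function $\phi_n$, bounded in $L^1$,
whose integral against $K(\cdot-y)$ has size $1/n$ at $y=0$ and is negligible
once $y$ has moved by much more than $1/n$ in one of $r$ directions. In the
polyhedral case it comes from the operators $\partial_v+1/\epsilon$, where $v$ is
a vertex of the unit ball, each of which annihilates $K$ on a cone. Spreading
$\mu$ over about $n^r$ grid points, and testing at those with no atom of
$\hat\mu$ nearby, reveals an error of order $n^{-r-1}$. Full proofs are in the
appendix.\hfill\qedsymbol

\section{Consequences for compressed online Sinkhorn}

\subsection{Memory}

Every $f_\mu$ is the optimal potential of some transport problem. The lower
bound therefore applies to any algorithm that returns the potential, whatever
its update rule.

\begin{thm}\label{thm:memory}
Let $h$ and $r$ be as in Theorem~\ref{thm:main}, let $\alpha$ be any
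probability measure on $\Xx$, and let $\delta>0$ be small.
\begin{enumerate}
\item[(i)] There is a $\beta$ for which every positive $\hat\mu$ with
$\norm{f_{\hat\mu}-f^*}_{var}\le\delta$ has $\gtrsim\delta^{-r/(r+1)}$ points in
its support. There is also a single $\beta$ for which the best $m$-atom error
for $f^*$ is not $O(m^{-\zeta})$ for any $\zeta>1+1/r$.
\item[(ii)] Any encoding from which $f^*$ can be recovered to within $\delta$ in
$\norm{\cdot}_{var}$, for every $\beta$, uses $\gtrsim\delta^{-r/(r+1)}$ bits in
the worst case.
\item[(iii)] For every $\beta$, a compressed online Sinkhorn iteration with unit
learning rate reaches
$\mathbb{E}(\norm{\hat f-f^*}_{var}+\norm{\hat g-g^*}_{var})\le\delta$ in one
pass over $O(\delta^{-2}\log\frac1\delta)$ samples, while holding at most
$\delta^{-r/(r+1)}(\log\frac1\delta)^{O(1)}$ weighted points at any time.
\end{enumerate}
\end{thm}

For the $\ell_1$ cost, about $\delta^{-1/2}$ points are thus necessary and
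sufficient in every fixed dimension. Part (iii) counts stored points. It does
not count the workspace or the running time of the compression routine.

\subsection{Fourier moments}

In our notation, the Fourier method of \cite{wps} returns a positive measure on
the existing nodes with the same integrals of $e^{-i\xi\cdot y}$ as $\mu$, for
frequencies $\xi$ chosen without reference to $\mu$. The test functions behind
Theorem~\ref{thm:main} depend on $\mu$. This is necessary if the moment
conditions alone are to guarantee the optimal rate.

\begin{prop}\label{prop:fixed}
Let $h$ and $r$ be as in Theorem~\ref{thm:main}, and let $P_1,\dots,P_m$ be any
real functions on $\Xx$. There are a finitely supported probability measure
$\mu$, and a probability measure $\hat\mu$ on at most $m+1$ of its atoms, such that
\[
\int P_j\dd\hat\mu=\int P_j\dd\mu\quad(1\le j\le m)
\qquad\text{and}\qquad
\norm{f_\mu-f_{\hat\mu}}_{var}\gtrsim m^{-1/2-1/r}.
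\]
\end{prop}

\subsection{A norm with a small exponent}

With batch sizes $t^{2a}$ and learning rates $t^b$, where $-1<b<-\frac12$ and
$a-b>1$, the complexity bound of \cite[Section 3.3]{wps} improves on
uncompressed online Sinkhorn when $\zeta>3(a-b)/(4a+1)$. This threshold always
exceeds $\frac34$ and tends to $\frac34$ as $a\to\infty$. The norms of
Theorem~\ref{thm:main} all have $\zeta^*>1$, so they pass it for large $a$. This
is not true of every norm.

\begin{thm}\label{thm:cyl}
Let $d\ge2$ and $h(x)=\max\{|(x_1,\dots,x_{d-1})|,|x_d|\}$. For all $m\ge2$,
\[
\Ee_m(h)\gtrsim(m\log m)^{-\frac12-\frac{3}{2(d-1)}} .
\]
In particular, $\zeta^*(h)\le\frac34$ for $d\ge7$.
\end{thm}

\section{Conclusion and future work}

We have determined the best compression exponent for all $\ell_p$ and all
polyhedral costs. The $\ell_1$ cost, singled out in \cite{wps} as difficult for
Fourier compression, has the largest exponent among them once the moments are
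adapted to the measure. We have not determined the power of the logarithm, even
for $\ell_1$, or the exact exponent of the cylinder norm. Our constants are not
optimised in $d$ or $\epsilon$. It would also be useful to have a fast
implementation of the adaptive moments.

\appendix
\section{Appendix}

\subsection{Useful lemmas}

Let $k_0=\min_{x,y\in\Xx}K(x-y)>0$. The first lemma reduces our problem to a
linear one.

\begin{lem}\label{lem:linear}
Let $\mu$ be a probability measure and $\hat\mu$ a nonzero finite positive
measure on $\Xx$.
\begin{enumerate}
\item[(a)] If $\hat\mu(\Xx)=1$, then
$\norm{f_\mu-f_{\hat\mu}}_\infty\le(\epsilon/k_0)\norm{K*(\mu-\hat\mu)}_\infty$.
\item[(b)] There is an $s>0$ with $s\hat\mu(\Xx)\le1/k_0$ and
$\norm{K*(\mu-s\hat\mu)}_\infty\le\norm{f_\mu-f_{\hat\mu}}_{var}/\epsilon$.
\item[(c)] For every probability measure $\alpha$ there is a probability measure
$\beta$ for which $f^*=f_\mu$.
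\end{enumerate}
\end{lem}

\begin{proof}
Part (a) holds because $u_\mu,u_{\hat\mu}\ge k_0$. For (b), put
$\delta=\norm{f_\mu-f_{\hat\mu}}_{var}$ and $s=\min_\Xx u_\mu/u_{\hat\mu}$. Then
$e^{-\delta/\epsilon}u_\mu\le su_{\hat\mu}\le u_\mu\le1$, which gives both
claims. For (c), put $g=T_\alpha f_\mu$ and $\beta=e^{-g/\epsilon}\mu$. Then
$\beta(\Xx)=\iint K(x-y)u_\mu(x)^{-1}\dd\alpha(x)\dd\mu(y)=1$ and
$T_\beta g=f_\mu$.
\end{proof}

The next lemma extends the argument of \cite[Section 2]{kmps}, which gives its
part (a). We identify linear forms with vectors and write $\Pi_V$ for the
orthogonal projection onto a subspace $V$. We use the inclusion--exclusion formula
\begin{equation}\label{eq:incexc}
\min_{i\in I}t_i=\sum_{\emptyset\ne S\subseteq I}(-1)^{|S|+1}\max_{i\in S}t_i .
\end{equation}

\begin{lem}\label{lem:flip}
Let $\ell_0,\dots,\ell_r$ be linear forms, where $r\ge1$, and let $V$ be the span
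of their differences.
\begin{enumerate}
\item[(a)] If $\dim V<r$, then $\max_i\ell_i\in\Ll_{r-1}$.
\item[(b)] If $\dim V=r$, then for every $\lambda\in V$ outside finitely many
hyperplanes of $V$ there is a $g\in\Ll_r$ such that
$\max_i\ell_i-g\in\Ll_{r-1}$, $g=g\circ\Pi_V$, and $g$ vanishes outside
$\{x:\lambda\cdot x\ge c|\Pi_Vx|\}$ for some $c>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c_0,\dots,c_r$ have sum zero and not all vanish. Put $I=\{i:c_i>0\}$ and let
$J$ be its complement; both are nonempty. Applying \eqref{eq:incexc} to
$t_i=\max(\ell_i,\max_J\ell_j)$ gives
\[
g_0:=\Big(\min_{i\in I}\ell_i-\max_{j\in J}\ell_j\Big)_+
=\sum_{S\subseteq I}(-1)^{|S|+1}\max_{i\in S\cup J}\ell_i .
\]
So $g=(-1)^{|I|+1}g_0$ differs from $\max_i\ell_i$ by an element of $\Ll_{r-1}$,
and it depends only on $\Pi_Vx$. If $g(x)\ne0$, choose $t$ strictly between
$\max_J\ell_j(x)$ and $\min_I\ell_i(x)$. Then
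\begin{equation}\label{eq:cone}
\sum_ic_i\ell_i(x)=\sum_i|c_i|\,|\ell_i(x)-t|>0 .
\end{equation}
In case (a) we can choose the $c_i$ with $\sum c_i\ell_i=0$, so $g=0$. In case
(b), write $\lambda=\sum c_i\ell_i$ with $\sum c_i=0$. For $\lambda$ outside $r+1$
hyperplanes no $c_i$ vanishes, and \eqref{eq:cone} gives
$\lambda\cdot x\gtrsim\max_i|\ell_i(x)-\ell_0(x)|\gtrsim|\Pi_Vx|$.
\end{proof}

We can now detect the height by differentiation.

\begin{lem}\label{lem:height}
If $h$ is a polyhedral norm of height $r$, there is a subspace $V$ of dimension
$r$ such that $\partial_{v_1}\cdots\partial_{v_s}h\ne0$ as a distribution whenever
$v_1,\dots,v_s\notin V^\perp$.
\end{lem}

\begin{proof}
Write $h$ as a linear combination of maxima of $r+1$ forms. Apply
Lemma~\ref{lem:flip} to each maximum, using a common vector $\lambda_W$ for all
those with the same $r$-dimensional space $W$. This gives $h=\sum_Wg_W+h_0$, where
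$h_0\in\Ll_{r-1}$, the spaces $W$ are distinct, $g_W=g_W\circ\Pi_W$, and $g_W$
vanishes outside $\{\lambda_W\cdot x\ge c|\Pi_Wx|\}$. Since $h\notin\Ll_{r-1}$,
some $g_V$ is nonzero. Fix this $V$.

Every other $g_W$, and every maximum in $h_0$, is a linear form plus a function
of $\Pi_Wx$ for some subspace $W$ that does not contain $V$. It is annihilated by
$\partial_w^2$ for any $w$ in the nonempty set $W^\perp\setminus V^\perp$. Suppose
that $\partial_{v_1}\cdots\partial_{v_s}h=0$, and apply all these operators
$\partial_w^2$ as well. We obtain $Q(\partial)g_V=0$ on $V$, where the polynomial
$Q$ is a product of nonzero linear forms on $V$. By the support condition,
$F=e^{-\lambda_V\cdot x}g_V$ is integrable on $V$, and its Fourier transform
satisfies $Q(\lambda_V+i\xi)\widehat F(\xi)=0$. The continuous function
$\widehat F$ therefore vanishes on a dense set, so $g_V=0$, a contradiction.
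\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}

Put $q=r/(2r+1)\in[\frac13,\frac12)$ and $Q_R=[-R,R]^k$, and let $m\ge2$. A
\emph{block} of size $N$ and weight $w>0$ is a function
$\sum_{\lambda=1}^Na_\lambda(x)b_\lambda(y)$ on $Q_R\times Q_R$, where
$a_\lambda,b_\lambda$ are complex Borel functions with
\[
\sum_\lambda|a_\lambda(x)|\le w
\quad\text{and}\quad
\sum_\lambda|b_\lambda(y)|\le1\qquad\text{for all }x,y .
\]
Its \emph{price} is $\big(w\min(N,m)^{1/r}\big)^q$. For
$G\colon\RR^k\to\mathbb{C}$, let $[G]_R$ be the infimum of the total price of
countable families of blocks with sum $G(x-y)$ on $Q_R\times Q_R$. A family of
finite total price has summable weights, so its sum converges absolutely and
uniformly.

\begin{lem}\label{lem:compress}
Suppose that $[K]_1<\infty$. For every probability measure $\mu$ on $\Xx$ there is
a probability measure $\hat\mu$ on at most $4m+1$ points of its support such that
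$\norm{K*(\mu-\hat\mu)}_\infty\lesssim[K]_1^{1/q}\,m^{-1-1/r}$.
\end{lem}

\begin{proof}
Consider one block, of price $\theta$, and a real budget $0<n\le m$. We claim
that there are at most $4n$ bounded real test functions such that any probability
measure $\hat\mu$ giving them the same integrals as $\mu$ satisfies
\begin{equation}\label{eq:block}
\sup_x\Big|\sum_\lambda a_\lambda(x)\int b_\lambda\dd(\mu-\hat\mu)\Big|
\le3\theta^{1/q}n^{-1-1/r}.
\end{equation}
If $n<1$, use no test function; the left side is at most $2w$. If $n\ge N$, use
the real and imaginary parts of all the $b_\lambda$; the left side is zero.

Let $1\le n<N$. Call $\int|b_\lambda|\dd\mu$ the mass of $\lambda$. Fewer than $n$
indices have mass greater than $1/n$, and for these we use the real and imaginary
parts of $b_\lambda$. Split the other indices greedily into groups of mass at most
$2/n$, all but one of which have mass greater than $1/n$. There are at most
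$n+1\le2n$ groups. For each group we use the sum of $|b_\lambda|$ over its
members. As $\hat\mu$ is positive, each such member has
$\int|b_\lambda|\dd\hat\mu\le2/n$. Hence $|\int b_\lambda\dd(\mu-\hat\mu)|\le3/n$
for all $\lambda$, and the left side of \eqref{eq:block} is at most $3w/n$. Since
$n\le\min(N,m)$, the claim follows.

Now represent $K(x-y)$ by blocks whose prices $\theta_i$ have sum
$\Theta\le2[K]_1$, and give them the budgets $n_i=m\theta_i/\Theta$. Including the
constant function, this produces at most $4m+1$ test functions. By the
Richter--Tchakaloff form of Carath\'eodory's theorem \cite{bayer}, their integrals
are reproduced by a positive measure on at most $4m+1$ points of the support of
$\mu$. Since $1/q=2+1/r$, the total error is at most
\[
\sum_i3\theta_i^{2+1/r}(m\theta_i/\Theta)^{-1-1/r}=3\Theta^{1/q}m^{-1-1/r}.\qedhere
\]
\end{proof}

It remains to bound $[K]_1$. In the rest of this subsection, constants may also
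depend on $R$, but never on $m$.

\begin{lem}\label{lem:calculus}
The quantity $[\,\cdot\,]_R$ has the following properties.
\begin{enumerate}
\item[(a)] $[\sum_jc_jG_j]_R\le\sum_j|c_j|^q[G_j]_R$ for countable sums, and
$[GG']_R\le[G]_R[G']_R$. If $L$ is linear and $LQ_R\subseteq Q_{R'}$, then
$[G\circ L]_R\le[G]_{R'}$.
\item[(b)] If $G$ is smooth on $\RR^k$, then
$[G]_R\lesssim\norm{G}_{C^{4k}(Q_{3R})}^q$.
\item[(c)] If $k\le r$ and $G_0,G_1,\dots$ vanish outside $Q_1\subset\RR^k$, then
\[
\Big[\sum_{l\ge0}2^{-l}G_l(2^l\,\cdot)\Big]_R\lesssim(\log m)\sup_l\,[G_l]_2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Sizes and weights multiply when blocks are multiplied, and
$\min(NN',m)\le\min(N,m)\min(N',m)$. The other claims follow directly from the
definition.

(b) Multiply $G$ by a cutoff that equals $1$ on $Q_{2R}$ and is supported inside
$Q_{3R}$, and expand in a Fourier series on $Q_{3R}$. The coefficient of index
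$j\in\ZZ^k$ is $\lesssim(1+|j|)^{-4k}\norm{G}_{C^{4k}}$. Each $e^{i\xi\cdot(x-y)}$
is a block of price $1$, and $4kq>k$.

(c) Let $z\in\ZZ^k$ range over the $O(2^{lk})$ values of $\lfloor2^lx\rfloor$ for
$x\in Q_R$. If $2^lx-z\in[0,1)^k$ and $G_l(2^l(x-y))\ne0$, then $2^ly-z\in Q_2$.
Given a representation of $G_l$ on $Q_2$, we therefore get one of
$G_l(2^l\,\cdot)$ on $Q_R$ by replacing each block with
\[
\sum_{z,\lambda}\big(5^k\mathbf{1}_{[0,1)^k}a_\lambda\big)(2^lx-z)\;
\big(5^{-k}\mathbf{1}_{Q_2}b_\lambda\big)(2^ly-z).
\]
Each $x$ involves one $z$, and each $y$ involves at most $5^k$. So this is a block
of weight $5^kw$ and size $O(2^{lr}N)$. Consequently
$[2^{-l}G_l(2^l\,\cdot)]_R\lesssim\min(1,2^{-l}m^{1/r})^q\,[G_l]_2$, and we sum
over $l$.
\end{proof}

Call a family of functions \emph{tame} if for every $R$ there is a $B$ such that
$[G]_R\lesssim(\log m)^B$, uniformly in $m\ge2$ and in the members $G$ of the
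family. By Lemma~\ref{lem:calculus}, tameness is preserved by finite sums, finite
products and composition with a fixed linear map. A family of smooth functions
whose derivatives are locally uniformly bounded is tame.

\begin{lem}\label{lem:tame}
Under the assumptions of Theorem~\ref{thm:main}, $K$ is tame.
\end{lem}

\begin{proof}
Let $\chi$ be smooth, supported in $Q_1$ and equal to $1$ near the origin. Put
$\omega=\chi-\chi(2\,\cdot)$, so that $\sum_{l\ge0}\omega(2^lx)=\chi(x)$ for
$x\ne0$.

\emph{Step 1: the origin.} Let $k\le r$, let $g\colon\RR^k\to\RR$ be continuous and
positively homogeneous of degree one, and fix $T>0$. Consider the family
\[
E^g_t=(e^{tg}-1)/t,\qquad0<|t|\le T .
\]
Suppose that each $x_0\ne0$ has a neighbourhood on which this family coincides
with a tame family. We show that it is then tame. By a partition of unity,
$(\rho E^g_t)_t$ is tame for each $\rho\in C_c^\infty(\RR^k\setminus\{0\})$. By
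homogeneity,
\[
E^g_t=(1-\chi)E^g_t+\sum_{l\ge0}2^{-l}\big(\omega E^g_{2^{-l}t}\big)(2^l\,\cdot).
\]
On $Q_{2R}$ the first term has the form $\rho E^g_t$, and
Lemma~\ref{lem:calculus}(c) applies to the sum.

\emph{Step 2: polyhedral norms.} Let $g_k=\max(0,x_1,\dots,x_k)$ and $g_0=0$. We
show by induction on $k\le r$ that $(E^{g_k}_t)_t$ is tame; the case $k=0$ is
trivial. At a point $x_0\ne0$, at most $k$ of the $k+1$ forms attain the maximum.
Near $x_0$ we thus have $g_k=\ell+g_{k-1}\circ L$ with $\ell$ and $L$ linear, and
\[
E^{g_k}_t=e^{t\ell}\,\big(E^{g_{k-1}}_t\circ L\big)+E^\ell_t .
\]
The right side is tame, so Step 1 completes the induction. A norm of height $r$ is
a finite sum $h=\ell+\sum_jc_j\,g_r\circ L_j$ with $c_j\ne0$. With
$t_j=-c_j/\epsilon$, the kernel
$K=e^{-\ell/\epsilon}\prod_j(1+t_jE^{g_r}_{t_j}\circ L_j)$ is therefore tame.

\emph{Step 3: $\ell_p$ norms.} Let $1\le p<\infty$ and
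$\operatorname{Re}\tau\le0$. On the real line,
\[
e^{\tau|s|^p}=\chi(s)+(1-\chi(s))e^{\tau|s|^p}+\sum_{l\ge0}2^{-l}G_l(2^ls),
\qquad G_l(s)=2^l\omega(s)\big(e^{\tau2^{-lp}|s|^p}-1\big).
\]
Since $p\ge1$, we have $\norm{G_l}_{C^4}\lesssim(1+|\tau|)^4$ uniformly in $l$. The
first two terms obey the same bound on $Q_{3R}$. Applying
Lemma~\ref{lem:calculus} and multiplying over the coordinates gives, for any
$r\ge1$,
\begin{equation}\label{eq:product}
\big[e^{\tau\norm{\cdot}_p^p}\big]_R\lesssim(1+|\tau|)^{4qd}(\log m)^d .
\end{equation}
Now let $h=\norm{\cdot}_p$, $r=d$ and $x_0\ne0$. Near $\sigma=\norm{x_0}_p^p>0$,
the function $(e^{t\sigma^{1/p}}-1)/t$ agrees with a smooth $2\pi$-periodic function
$\sum_jc_j(t)e^{ij\sigma}$, each derivative of which is bounded uniformly in $t$.
Its coefficients decay faster than any power of $j$, uniformly in $t$. Near $x_0$
we have $E^h_t=\sum_jc_j(t)e^{ij\norm{\cdot}_p^p}$, and the right side is tame by
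\eqref{eq:product} and Lemma~\ref{lem:calculus}(a). By Step 1,
$K=1-\epsilon^{-1}E^h_{-1/\epsilon}$ is tame.
\end{proof}

To prove the upper bound, normalise $\mu$ and apply Lemmas~\ref{lem:tame},
\ref{lem:compress} and \ref{lem:linear}(a) with $\lfloor(m-1)/4\rfloor$ in place of
$m$. For $m<9$ a single atom gives a bounded error, which suffices.\hfill\qedsymbol

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

Throughout this subsection, $h$ and $r$ are as in Theorem~\ref{thm:main}.

\begin{lem}\label{lem:probe}
There are a subspace $V$ of dimension $r$ and constants $A,c>0$ with the following
property. For every sufficiently large real $n$ there is a function $\phi_n$,
supported in $\{|x|\le\frac14\}$ and with $\norm{\phi_n}_{L^1}\le A$, such that
$\Phi_n(y)=n\int K(x-y)\phi_n(x)\dd x$ satisfies $|\Phi_n(0)|\ge c$ and
\[
|\Phi_n(y)|\le A\,(n|\Pi_Vy|)^{-r-1}
\qquad\text{for all }y\in[-1,1]^d\text{ with }n|\Pi_Vy|\ge A .
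\]
\end{lem}

\begin{proof}
In both cases we use the expansion
\begin{equation}\label{eq:taylor}
K(x/n)=1-h(x)/(n\epsilon)+O(n^{-2}),
\end{equation}
which is uniform on bounded sets.

\emph{Polyhedral norms.} Take $V$ from Lemma~\ref{lem:height}, and let $\Vv$ be the
set of vertices of the unit ball of $h$ that are not in $V^\perp$. This set is
nonempty and symmetric, so $|\Vv|\ge2$. Put
\[
D=\prod_{v\in\Vv}(\partial_v+1/\epsilon),\qquad D_0=\prod_{v\in\Vv}\partial_v .
\]
We claim that the distribution $DK$ is supported in $V^\perp$. Let
$x\notin V^\perp$, and write $x/h(x)$ as a convex combination of vertices with
positive coefficients. One of them, $v$, belongs to $\Vv$. Near $x$, the norm $h$
is a maximum of forms $\ell\le h$ with $\ell(x)=h(x)$, and each of these must have
$\ell(v)=1$. So $\partial_vh=1$ and $(\partial_v+1/\epsilon)K=0$ near $x$, which
proves the claim.

By Lemma~\ref{lem:height} and homogeneity, there is a smooth $\psi$ supported in
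$\{|x|\le1\}$ with $\langle D_0h,\psi\rangle\ne0$. Set
\[
\varphi_n=\prod_{v\in\Vv}\Big(-\partial_v+\frac1{n\epsilon}\Big)\psi,
\qquad\phi_n=n^d\varphi_n(n\,\cdot).
\]
Then $\Phi_n(y)=n^{1+d-|\Vv|}\langle DK,\psi(n(\cdot+y))\rangle$, which vanishes
when $n|\Pi_Vy|>1$. Since $\int\varphi_n=O(n^{-2})$, \eqref{eq:taylor} gives
$\Phi_n(0)=-\epsilon^{-1}\langle D_0h,\psi\rangle+O(1/n)$.

\emph{$\ell_p$ norms.} We may assume $d\ge2$, because $h$ is polyhedral when $d=1$.
Take $V=\RR^d$ and $s=d+2$. We first check that
$\partial_1^s\cdots\partial_d^sh$ is not identically zero on the open positive
orthant. Where $x_1^p+\dots+x_{d-1}^p<x_d^p$, the binomial series gives
\[
h(x)=\sum_{j_1,\dots,j_{d-1}\ge0}c_j\,x_1^{pj_1}\cdots x_{d-1}^{pj_{d-1}}\,
x_d^{1-p(j_1+\dots+j_{d-1})},
\]
and every $c_j$ is nonzero because $1/p$ is not an integer. The operator
$\prod_ix_i^s\partial_i^s$ multiplies each term by a constant, which is nonzero for
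$j_1=\dots=j_{d-1}=s$. The result is $x_d$ times a nonzero convergent power series
in the variables $(x_i/x_d)^p$, as required.

So there is a $\psi\in C_c^\infty$ for which
$\varphi=\partial_1^s\cdots\partial_d^s\psi$ has $\int h\varphi\ne0$. Set
$\phi_n=n^d\varphi(n\,\cdot)$. By \eqref{eq:taylor},
$\Phi_n(0)=-\epsilon^{-1}\int h\varphi+O(1/n)$. Let $n|y|\ge A$ with $A$ large, and
choose $i$ with $|y_i|\ge|y|/\sqrt d$. For $x$ in the support of $\phi_n$, the point
$w=x-y$ satisfies $|w|\ge|y|/2$ and $|w_i|\ge|w|/(2\sqrt d)$. On this cone $h$ is
smooth in the $i$th variable, and $|\partial_i^jh(w)|\lesssim|w|^{1-j}$ by
homogeneity. As $w$ is bounded, $|\partial_i^sK(w)|\lesssim|w|^{1-s}$. Integrating
by parts $s$ times in $x_i$ gives $|\Phi_n(y)|\lesssim(n|y|)^{1-s}=(n|y|)^{-d-1}$.
\end{proof}

\begin{lem}\label{lem:grid}
Fix $W\ge1$. For every $M=k^r$, where $k$ is a positive integer, there is a set
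$Z\subset\Xx$ of $M$ points with the following properties. The constants may depend
on $W$.
\begin{enumerate}
\item[(a)] Every signed measure $\nu$ on $Z$ satisfies
$\norm{K*\nu}_\infty\gtrsim M^{-1/r}\max_z|\nu(\{z\})|$.
\item[(b)] Let $\mu$ be the uniform probability measure on $Z$. Every signed measure
$\hat\mu$ on at most $M/2$ points of $\Xx$, with total variation at most $W$,
satisfies $\norm{K*(\mu-\hat\mu)}_\infty\gtrsim M^{-1-1/r}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $L\ge2A$ be a large constant and put $n=4\sqrt r\,Lk$. Let $z_0$ be the centre
of $\Xx$, let $e_1,\dots,e_r$ be an orthonormal basis of $V$, and take
\[
Z=\Big\{z_0+\frac Ln\sum_{i=1}^rj_ie_i:\;j_i\in\{0,\dots,k-1\}\Big\}.
\]
Each $z\in Z$ is within $\frac14$ of $z_0$, so $z+\operatorname{supp}\phi_n$ lies in
$\Xx$. For any signed measure $\nu$ on $\Xx$, it follows that
\begin{equation}\label{eq:test}
\Big|\int\Phi_n(y-z)\dd\nu(y)\Big|
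=n\Big|\int(K*\nu)(z+x)\,\phi_n(x)\dd x\Big|\le An\norm{K*\nu}_\infty .
\end{equation}
Say that $y\in\Xx$ is \emph{near} $z$ if $|\Pi_V(y-z)|<L/(2n)$. Each $y$ is near at
most one point of $Z$. On any translate of $\ZZ^r$, the sum of $|j|^{-r-1}$ over the
points with $|j|\ge\frac12$ is bounded by a constant depending only on $r$. By
Lemma~\ref{lem:probe}, both
\[
\sum_{z\in Z:\ y\text{ not near }z}|\Phi_n(y-z)|\quad(y\in\Xx)
\qquad\text{and}\qquad
\sum_{y\in Z\setminus\{z\}}|\Phi_n(y-z)|\quad(z\in Z)
\]
are therefore $O(L^{-r-1})$. Fix $L$ so that they are at most $\eta=c/(4+4W)$.

For (a), apply \eqref{eq:test} at a point $z$ where $|\nu(\{z\})|$ is largest. The
left side is at least $(c-\eta)|\nu(\{z\})|$, and $n\lesssim M^{1/r}$.

For (b), at least $M/2$ points of $Z$ have no atom of $\hat\mu$ near them. Sum
\eqref{eq:test} over these points with $\nu=\mu-\hat\mu$. The atoms of $\mu$ at the
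points being tested contribute at least $c/2$ in total, and all other terms
contribute at most $\eta(1+W)=c/4$. Hence $MAn\norm{K*\nu}_\infty\ge c/4$.
\end{proof}

The lower bound follows from Lemma~\ref{lem:grid}(b), with $W=1/k_0$ and
$k=\lceil(2m)^{1/r}\rceil$, and Lemma~\ref{lem:linear}(b).\hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:odd}}

\begin{proof}
A norm is not linear, so its height is at least $1$. Repeated use of
Lemma~\ref{lem:flip}(a) shows that it is at most $d$.

Let $r\ge2$ be even and $g=\max(\ell_0,\dots,\ell_r)$. In \eqref{eq:incexc} for
these $r+1$ forms, the term $g$ has sign $+1$. Hence
\[
g(x)+g(-x)=\max_i\ell_i(x)-\min_i\ell_i(x)
\]
belongs to $\Ll_{r-1}$. (For $r=2$ this is \cite[Example I.1]{kps}.) If a norm $h$
lies in $\Ll_r$, then $h(x)=\frac12(h(x)+h(-x))$ therefore lies in $\Ll_{r-1}$. So
the height is odd.

The $\ell_1$ norm is $\sum_i\max(x_i,-x_i)$ and has height $1$. Membership of
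$\Ll_k$ is preserved by restriction to a subspace, and by passing to the
directional derivative $x\mapsto\lim_{t\downarrow0}(h(x_0+tx)-h(x_0))/t$.
Differentiating $\norm{\cdot}_\infty$ at $(1,\dots,1)$ and setting $x_d=0$ gives
$\max(0,x_1,\dots,x_{d-1})$. This function is not a linear combination of maxima of
fewer than $d$ affine functions \cite{hertrich}, \cite[Theorem 5.4]{kmps}. So the
height of $\norm{\cdot}_\infty$ is whichever of $d-1$ and $d$ is odd.

Finally, let $r\le d$ be odd. The norm $\max_{i\le r}|x_i|+\sum_{i>r}|x_i|$ lies in
$\Ll_r$ and restricts to the $\ell_\infty$ norm on $\RR^r$, so its height is $r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:l1}}

\begin{proof}
With $p=r=1$ and $q=\frac13$, \eqref{eq:product} gives $[K]_1\lesssim(\log m)^d$.
The upper bound follows from Lemmas~\ref{lem:compress} and \ref{lem:linear}(a).

For the lower bound, let $\mu$ be Lebesgue measure on $\Xx$ and let $\hat\mu$ have
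at most $m$ atoms. Put $\nu=\mu-s\hat\mu$, with $s$ from Lemma~\ref{lem:linear}(b).
Choose $J$ with $2m\le2^J<4m$. Dyadic boxes of volume $2^{-J}$ come in
$S=\binom{J+d-1}{d-1}\gtrsim(\log m)^{d-1}$ shapes. For each shape, at least half of
the boxes have no atom in their interior. Let $\psi$ be the sum, over all these
empty boxes, of the tensor product hat functions with maximum $1$. Then
$\int\psi\dd\nu\ge2^{-d-1}S$.

The operator $\partial_1\cdots\partial_d$ sends each hat function to $2^{J+d}$ times
the $\pm1$-valued Haar function of its box. These Haar functions are orthogonal, so
$\norm{\partial_1\cdots\partial_d\psi}_{L^2}^2\le4^{J+d}S$. Since $\psi$ is supported
in $\Xx$, integrating in one variable at a time gives the same bound when any of the
derivatives are omitted. Moreover
$\widehat K(\xi)=\prod_i2\epsilon/(1+\epsilon^2\xi_i^2)$, so
$\int|\widehat\psi|^2/\widehat K\lesssim4^JS$. By Parseval's identity and the
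Cauchy--Schwarz inequality,
\[
S^2\lesssim4^JS\int\widehat K\,|\widehat\nu|^2\dd\xi
\lesssim4^JS\int K*\nu\dd\nu\lesssim m^2S\,\norm{K*\nu}_\infty .
\]
Lemma~\ref{lem:linear}(b) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:memory}}

\begin{proof}
By Lemma~\ref{lem:linear}(c), it is enough to prove (i) and (ii) for the functions
$f_\mu$.

(i) The first claim follows from Lemmas~\ref{lem:grid}(b) and \ref{lem:linear}(b),
with $M$ a small multiple of $\delta^{-r/(r+1)}$. For the second, let $e_m(\mu)$ be
the infimum of $\norm{K*(\mu-\hat\mu)}_\infty$ over positive $\hat\mu$ with at most
$m$ atoms and mass at most $1/k_0$. The probability measures form a complete metric
space under total variation, and the sets
\[
F_j=\{\mu:e_m(\mu)\le j\,m^{-1-1/r-1/j}\text{ for all }m\},\qquad j\ge1,
\]
are closed. If the claim fails, they cover the space, by Lemma~\ref{lem:linear}(b).
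By Baire's theorem there are then $j$, $\mu_0\in F_j$ and $t\in(0,1)$ such that
$(1-t)\mu_0+t\mu\in F_j$ for every $\mu$. By subtraction, every $K*\mu$ is within
$O(m^{-1-1/r-1/j})$ of some $K*\hat\mu$, uniformly in $\mu$, where $\hat\mu$ is
signed and has at most $2m$ atoms and total variation at most $2/(tk_0)$. This
contradicts Lemma~\ref{lem:grid}(b).

(ii) For each nonempty $S\subseteq Z$, let $\mu_S$ be the uniform probability
measure on $S$. If $S\ne S'$, we may assume that some $z$ lies in $S\setminus S'$.
For every $s$, the measure $\mu_S-s\mu_{S'}$ gives $z$ a mass of at least $1/M$.
Lemmas~\ref{lem:linear}(b) and \ref{lem:grid}(a) yield
$\norm{f_{\mu_S}-f_{\mu_{S'}}}_{var}\gtrsim M^{-1-1/r}$. If $M$ is a small multiple
of $\delta^{-r/(r+1)}$, these $2^M-1$ potentials are more than $2\delta$ apart and
need distinct codewords.

(iii) Start from $g=0$ and update the two potentials alternately. To update $f$, draw
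fresh samples $y_1,\dots,y_N$ from $\beta$ and compress
$\mu=N^{-1}\sum_ie^{g(y_i)/\epsilon}\delta_{y_i}$ by merge-and-reduce
\cite{bentley}. That is, read the samples in chunks of $m$, each of level $0$.
Whenever two stored measures have the same level, add them, compress the sum to $m$
atoms by Theorem~\ref{thm:main}, and raise the level by one. At the end, add the
remaining measures and compress once more to get $\hat\mu$, and set
$f=f_{\hat\mu}$. The update of $g$ is symmetric. At most $O(m\log N)$ points are held
at any time.

A bound $\norm{f_\nu-f_{\hat\nu}}_\infty\le\theta$ says that
$e^{-\theta/\epsilon}u_\nu\le u_{\hat\nu}\le e^{\theta/\epsilon}u_\nu$, and this is
preserved when measures are added. Errors therefore accumulate only across levels, so
$\norm{f_\mu-f_{\hat\mu}}_\infty\lesssim m^{-1-1/r}(\log m)^B\log N$.

Every iterate has $\norm{g}_{var}\le\max C$, so after adding a constant we may assume
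that $k_0\le e^{g/\epsilon}\le1$. The functions $y\mapsto K(x-y)e^{g(y)/\epsilon}$
then take values in $[k_0^2,1]$ and are uniformly Lipschitz in the parameter
$x\in\Xx$. For such a class, the expected uniform deviation of the empirical means is
$O(N^{-1/2})$ \cite[Example 19.7 and Corollary 19.35]{vdv}. Conditionally on $g$,
this gives $\mathbb{E}\norm{f_\mu-T_\beta g}_\infty\lesssim N^{-1/2}$.

Let $\Delta_t$ be the expected error, in $\norm{\cdot}_{var}$, of the potential
produced by the $t$th update. We have shown that
\[
\Delta_{t+1}\le\kappa\Delta_t+O\big(N^{-1/2}+m^{-1-1/r}(\log m)^B\log N\big).
\]
It suffices to make $O(\log\frac1\delta)$ updates with $N=O(\delta^{-2})$ and
$m=\delta^{-r/(r+1)}(\log\frac1\delta)^{O(1)}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:grid} with $2(m+1)\le M\lesssim m$. The signed measures
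on $Z$ that annihilate $1,P_1,\dots,P_m$ form a subspace of $\RR^Z$ of dimension at
least $M/2$. The orthogonal projection onto it has trace at least $M/2$, so its
diagonal entry at some $z$ is at least $\frac12$. Let $\nu$ be the corresponding
column. Then $\nu(\{z\})\ge\frac12$ and $\norm{\nu}_1\le\sqrt M\norm{\nu}_2\le\sqrt M$.

The probability measures $\mu=|\nu|/\norm{\nu}_1$ and
$\mu'=(|\nu|-\nu)/\norm{\nu}_1$ have the same moments, and $\mu'(\{z\})=0$. By
Carath\'eodory's theorem, a probability measure $\hat\mu$ on at most $m+1$ atoms of
$\mu'$ also has these moments. For every $s$, the measure $\mu-s\hat\mu$ gives $z$ a
mass of at least $1/(2\sqrt M)$. Now apply Lemmas~\ref{lem:linear}(b) and
\ref{lem:grid}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:cyl}}

The kernel has a kink along a curved hypersurface. The same feature underlies the
lower bound for approximating the Euclidean ball by zonotopes \cite{blm}.

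\begin{proof}
Put $k=d-1$ and let $\tau\in(0,\frac1{16}]$ be a constant, to be chosen below. If
$\nu$ is carried by the face $\{y_d=0\}$, then $K*\nu(x',\tau)=G*\nu(x')$, where
$G(z)=e^{-\max(|z|,\tau)/\epsilon}$ on $\RR^k$. Let $G_0$ be $G$ times a smooth radial
cutoff that equals $1$ for $|z|\le\frac1{10}$ and $0$ for $|z|\ge\frac18$. Then
$G_1=G-G_0$ is smooth.

Near the sphere $|z|=\tau$,
\[
G_0(z)=e^{-|z|/\epsilon}+\gamma\big((\tau^2-|z|^2)_+\big),
\qquad\gamma(s)=e^{-\tau/\epsilon}-e^{-\sqrt{\tau^2-s}/\epsilon},
\]
and $\gamma(0)=0\ne\gamma'(0)$. By Taylor's theorem, $G_0$ is the sum of
$\sum_{j=1}^{k+3}c_j(\tau^2-|z|^2)_+^j$, with $c_1\ne0$, and a compactly supported
$C^{k+3}$ function. The Fourier transform of $(\tau^2-|z|^2)_+^j$ is a nonzero
multiple of $|\xi|^{-k/2-j}J_{k/2+j}(\tau|\xi|)$ \cite[Chapter IV]{steinweiss}. The
asymptotics of the Bessel functions give constants $c\ne0$ and $\theta$ such that
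\[
\widehat{G_0}(\xi)=c\,|\xi|^{-(k+3)/2}\big(\cos(\tau|\xi|-\theta)+O(1/|\xi|)\big).
\]
The cosine has modulus at least $\frac12$ on shells of width $2\pi/(3\tau)$. Choose
$\tau$ so that this width is at least three times the diameter of a cell of the
lattice $8\pi\ZZ^k$. For large $n$, let $\Lambda$ consist of the lattice points in
these shells with $n\le|\xi|\le2n$, keeping one point from each pair $\pm\xi$. Then
$n^k\lesssim|\Lambda|\lesssim n^k$, and $|\widehat{G_0}|\gtrsim n^{-(k+3)/2}$ on
$\Lambda$.

Let $0\le\rho\le1$ be smooth, supported in $[0,1]^k$ and equal to $1$ on
$[\frac14,\frac34]^k$. For $\sigma\in\{\pm1\}^\Lambda$, let $\nu_\sigma$ have density
$|\Lambda|^{-1/2}\rho(y)\sum_\xi\sigma_\xi\cos(\xi\cdot y)$ on the face $\{y_d=0\}$.
Its total variation is at most $1$, by orthogonality. On the period cell
$[\frac38,\frac58]^k$,
\[
G*\nu_\sigma(x')=|\Lambda|^{-1/2}\sum_{\xi\in\Lambda}\sigma_\xi\,\widehat{G_0}(\xi)
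\cos(\xi\cdot x')+G_1*\nu_\sigma(x').
\]
Integration by parts shows that the last term decays faster than any power of $n$,
uniformly in $\sigma$. By the Gilbert--Varshamov bound, there are at least
$2^{|\Lambda|/8}$ sign vectors that pairwise differ in at least $|\Lambda|/8$ places.
By Parseval's identity on the cell, the corresponding functions $K*\nu_\sigma$ are at
least $\Delta=c'n^{-(k+3)/2}$ apart in $\norm{\cdot}_\infty$, for a constant $c'>0$.

Suppose that $\Ee_m(h)<\epsilon\Delta/8$. Compress the normalised positive and
negative parts of $\nu_\sigma$ and apply Lemma~\ref{lem:linear}(b). Each
$K*\nu_\sigma$ is then within $\Delta/8$ of some $K*\nu'$, where $\nu'$ has at most
$2m$ atoms in $\Xx$ and total variation at most $1/k_0$. Since $K$ is Lipschitz,
rounding the positions and weights gives a $\Delta/8$-net of all such functions with
$\exp(O(m\log(mn)))$ elements. Distinct sign vectors in our family need distinct
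elements of the net, so $n^k\lesssim m\log(mn)$. This is false for $n^k=Am\log m$ when
$A$ is a large constant. For this $n$ we conclude that
\[
\Ee_m(h)\ge\epsilon\Delta/8\gtrsim(m\log m)^{-(k+3)/(2k)} .\qedhere
\]
\end{proof}

\end{document}
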